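# SPARSE k-MEANS WITH ℓ∞/ℓ₀ PENALTY AMPLIFIES NOISE: SHARP THRESHOLDS FOR WEAK FEATURES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The clustering methods ℓ₀-k-means and ℓ₁-k-means are usually described as hard and soft thresholding of the between-cluster sum of squares. Since selected features move the partition, we ask whether the two methods really threshold the same statistic. They do not. Under Gaussian mixtures with $\ln p=o(n)$, ℓ₀-k-means ranks features by a quadratic form in the resolvent of a graph Laplacian built from the cluster boundaries. This gives its sharp threshold for selecting weak features. For collinear means, the resolvent causes a strict loss whenever three or more clusters are fitted. If the population centers buckle out of the line of the means, the required signal jumps from order $(\ln p)/n$ to order $\sqrt{(\ln p)/n}$, again with a sharp constant. For every $K\ge3$ there are correctly specified mixtures where this happens, while ℓ₁-k-means recovers the relevant features exactly at order $(\ln p)/n$.

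*Key words and phrases:* Feature selection consistency, graph Laplacian, high-dimensional clustering, sharp threshold, sparse k-means.

## 1. Introduction

Sparse clustering looks for groups of samples and, at the same time, for the features that distinguish the groups. Often a few strong features determine the partition, and weaker ones differ between groups only slightly. The weak features then have to be found among a very large number of noise features.

Witten and Tibshirani (2010) maximize a weighted between-cluster sum of squares (BCSS) under an ℓ₂/ℓ₁ constraint on the weights. Chang et al. (2018) call this ℓ₁-k-means and introduce ℓ₀-k-means, which uses an ℓ∞/ℓ₀ constraint. They interpret the methods as soft and hard thresholding of the same scores. They prove screening consistency for both when every relevant feature has signal above a large constant, and their experiments favor ℓ₀-k-means. They leave feature selection consistency open.

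Closely related hard thresholding methods are due to Arias-Castro and Pu (2017), Zhang, Lange and Xu (2020), and Raymaekers and Zamar (2022). The last paper treats selection consistency in fixed dimension. Kim and Lim (2025) prove consistency of the risk and the centers for ℓ₁-k-means. Sun, Wang and Fang (2012) and Levrard (2018) analyze lasso-type penalties on the centers. Liu et al. (2022) select features from preliminary labels when each relevant signal exceeds a constant. For two-component sparse mixtures, see Azizyan, Singh and Wasserman (2013), Verzelen and Arias-Castro (2017), and Löffler, Wein and Bandeira (2022). To our knowledge, no earlier result determines how weak a feature ℓ₀-k-means can select.

The thresholding interpretation holds the partition fixed. Under the ℓ∞/ℓ₀ constraint, however, a barely selected feature receives full weight. It pulls borderline samples across cluster boundaries and so raises its own score. In this paper we ask *which statistic is thresholded once this feedback is included*. We compute that statistic, derive sharp selection thresholds from it, and show that ℓ₁-k-means escapes the feedback. As a result, the reported ordering of the two methods can be reversed, even in rate.

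Our local expansion builds on the Hessian calculation of Pollard (1982a). That centers can leave a line and spread into further directions was observed for principal points by Flury (1990), and for self-organizing maps by Ritter and Schulten (1988). What is new here is the effect of this geometry on selection among many features.

Section 2 states the results, Section 3 evaluates the constants in an example, and Section 4 concludes. Proofs are in the Supplementary Materials.

## 2. Thresholding with Feedback

### 2.1. The two methods

For a partition $\mathcal C$ of the samples $x_1,\dots,x_n\in\mathbb R^p$ into $K\ge2$ clusters of sizes $n_k$, the BCSS of feature $j$ is
$$a_j(\mathcal C)=\sum_k n_k\bar x_{kj}^2-n\bar x_j^2 .$$
Both methods maximize $\sum_jw_ja_j(\mathcal C)$ over $\mathcal C$ and $w\ge0$. We study global maximizers, and $|\cdot|$ denotes the Euclidean norm.

In ℓ₀-k-means the constraints are $\|w\|_\infty\le1$ and $\|w\|_0\le s$, with $s$ an integer. The selected set is therefore
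$$\widehat S_s\in\arg\max_{|S|=s}\mathcal O(S),\qquad \mathcal O(S)=\max_{\mathcal C}\sum_{j\in S}a_j(\mathcal C).$$

In ℓ₁-k-means the constraints are $|w|\le1$ and $\|w\|_1\le s$. We tune it through its soft threshold $\Delta$:
$$\widehat{\mathcal C}\in\arg\max_{\mathcal C}G(\mathcal C),\qquad G(\mathcal C)=|(a(\mathcal C)-\Delta)_+|,\qquad \widehat w=\frac{(a(\widehat{\mathcal C})-\Delta)_+}{G(\widehat{\mathcal C})}.\tag{2.1}$$
These pairs are the maximizers of $w^\top a(\mathcal C)-\Delta\|w\|_1$ over $|w|\le1$, $w\ge0$. Hence $(\widehat{\mathcal C},\widehat w)$ solves ℓ₁-k-means with $s=\|\widehat w\|_1$, and every solution for that $s$ has the form (2.1). This is the multiplier argument of Everett (1963).

### 2.2. The feedback matrix

**Data Generation Model.** The samples $x_i=\mu_{Z_i}+\xi_i$ are i.i.d. The label $Z$ takes $K_0\ge2$ values with fixed positive probabilities, $\mathbb E\mu_Z=0$, and $\xi_i\sim N(0,I_p)$ is independent of $Z_i$. For a fixed array $h$ with nonconstant columns and a sequence $0<\varepsilon_n\to0$,
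$$\mu_{kj}=\begin{cases}h_{kj}& j\in\mathcal D=\{1,\dots,d\}\quad\text{(strong)},\\ \varepsilon_nh_{kj}& j\in\mathcal W=\{d+1,\dots,p^*\}\quad\text{(weak)},\\ 0& j>p^*\quad\text{(noise)}.\end{cases}$$
The relevant set is $\mathcal R=\mathcal D\cup\mathcal W$. The integers $K$, $K_0$ and $1\le d<p^*$ are fixed, while $p\to\infty$ and $\ln p=o(n)$.

Write $y_i=x_{i\mathcal D}$. Let $(Z,Y)$ be a copy of $(Z_i,y_i)$, let $f$ be the density of $Y$, and let $\zeta\sim N(0,I_K)$ be independent of $(Z,Y)$. For centers $c=(c_1,\dots,c_K)$, put
$$g_c(x)=\max_k\{2\langle c_k,x\rangle-|c_k|^2\}.$$
Population k-means maximizes $\mathbb Eg_c(Y,\zeta)$. By rotation invariance, adding further noise coordinates does not change this problem.

**Condition (S).** The maximizer of $\mathbb Eg_c(Y,\zeta)$ is unique up to relabeling, has the form $(c_k^*,0)_{k\le K}$, and has a negative definite Hessian. No coordinate in $\mathcal D$ vanishes at all the $c_k^*$.

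This is the usual regularity assumption of Pollard (1982a), together with the requirement that the strong features are used.

Let $A_k\subset\mathbb R^d$ be the Voronoi cells of $c^*$. Put $P_k=\mathbb P(Y\in A_k)$ and $\Pi=\operatorname{diag}(P_k)$. Define a graph Laplacian $L$ and the *feedback matrix* $\Lambda$ by
$$t^\top Lt=\sum_{k<l}\frac{(t_k-t_l)^2}{|c_k^*-c_l^*|}\int_{A_k\cap A_l}f\,d\sigma,\qquad \Lambda=\Pi^{-1/2}L\Pi^{-1/2},$$
where $d\sigma$ is surface measure. Let $\lambda$ be the largest eigenvalue of $\Lambda$. We will see that (S) forces $\lambda<1$. Finally, define $z_j,\nu_j\in\mathbb R^K$ by
$$z_{jk}=\frac1{\sqrt{nP_k}}\sum_i(1\{y_i\in A_k\}-P_k)\,x_{ij},\qquad \nu_{jk}=\sqrt{P_k}\,\mathbb E[h_{Zj}\mid Y\in A_k].$$
To first order, $|z_j|^2$ is the BCSS of feature $j$ when the partition is held fixed at the cells $A_k$.

### 2.3. Theory

**Definition 1.** An event has *threshold $t_n$ in $u_n$* if its probability tends to 1 when $\liminf u_n/t_n>1$, and to 0 when $\limsup u_n/t_n<1$.

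We write "w.h.p." for "with probability tending to one".

**Theorem 1.** *Assume (S) and fix $s\ge p^*$. Then $\mathcal D\subset\widehat S_s$ w.h.p. Uniformly over $J\subset\mathcal D^c$ with $|J|=s-d$,*
$$\mathcal O(\mathcal D\cup J)=\mathcal O(\mathcal D)+\sum_{j\in J}z_j^\top(I-\Lambda)^{-1}z_j+o_P(\ln p+n\varepsilon_n^2).\tag{2.2}$$
*If $j\in\mathcal W$ and $\nu_j\ne0$, the event $\{j\in\widehat S_s\}$ has the following threshold in $\varepsilon_n^2$:*
$$\frac{2\ln p}{n\,(1-\lambda)\,\nu_j^\top(I-\Lambda)^{-1}\nu_j}.\tag{2.3}$$

Ranking by $|z_j|^2$ would give the threshold $2\ln p/(n|\nu_j|^2)$. Since $(1-\lambda)(I-\Lambda)^{-1}\preceq I$, feedback never helps. It hurts unless $\nu_j$ is a top eigenvector of $\Lambda$. The reason is that the best of many noise features aligns with the most amplified direction, whereas the direction of a relevant feature is fixed.

We turn to ℓ₁-k-means. For a variable $q$ with values in $\{1,\dots,K\}$, jointly distributed with $(Z,Y,\zeta)$, put
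$$\alpha_j(q)=\operatorname{Var}\mathbb E[Y_j\mid q],\qquad \beta(q)=\mathbb E\,|\mathbb E[\zeta\mid q]|^2,\qquad \Phi(q)=|\alpha(q)|^2+\beta(q)^2 .$$
For $j\in\mathcal R$, let $\kappa_j$ be the minimum of $\operatorname{Var}\mathbb E[h_{Zj}\mid q]$ over the maximizers $q$ of $\Phi$.

**Condition (L).** Every maximizer of $\Phi$ has $\beta(q)=0$.

**Theorem 2.**

*(i) Assume (L) and $\min_{j\in\mathcal R}\kappa_j>0$. Fix $\eta\in(0,1]$ and take $\Delta=2(1+\eta)\ln p$. Then w.h.p. the support of every solution (2.1) contains $\mathcal D$, contains no noise feature, and contains each $j\in\mathcal W$ with $\liminf n\varepsilon_n^2\kappa_j/\Delta>1$.*

*(ii) There is a constant $C(K,d)$ such that (L) holds whenever $K\ge K_0$ and $\max_{j\in\mathcal D}\operatorname{Var}h_{Zj}\ge C(K,d)$.*

Thus ℓ₁-k-means attains the fixed-partition threshold of its own population partition. No uniqueness or Hessian assumption is needed.

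To compare the methods we take *collinear means*, as in the first two experiments of Chang et al. (2018). Let $h_{kj}=T_k\theta_j$, where the $T_k$ are distinct and $T=T_Z$ has mean 0 and variance 1. Assume $p^*\ge K$. The strong signal and the weakest signal are
$$r=|\theta_{\mathcal D}|,\qquad \sigma_1=\varepsilon_n^2\min_{j\in\mathcal W}\theta_j^2 .$$

Let $e$ be the unit vector along $(\theta_{\mathcal D},0)\in\mathbb R^{p^*}$, and let $X=rTe+N(0,I_{p^*})$. Put $V(r)=\max_c\mathbb Eg_c(X)$, and let $\mathcal M$ be the set of maximizers. Let $V_1(r)$ be the maximum over centers on the line $\mathbb Re$. The function $V$ is convex, so it is differentiable at all but countably many $r$. Define
$$\gamma=\frac{V'(r)}{2r},\qquad v=\max_{c\in\mathcal M}\mathbb E\operatorname{Var}\{g_c(X)\mid X_1,\dots,X_{p^*-1}\}.$$
We say that the centers *buckle* if $V(r)>V_1(r)$. Under (S), put $\kappa=\sum_kP_k\,\mathbb E[T\mid Y\in A_k]^2$.

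**Theorem 3.** *Let the means be collinear.*

*(i) Under (S), for each fixed $s\ge p^*$, the event $\{\mathcal R\subset\widehat S_s\}$ has the following threshold in $\sigma_1$:*
$$\frac{2\ln p}{n(1-\lambda)\gamma}.$$
*Moreover, $(1-\lambda)\gamma=\kappa$ if $K=2$, and $(1-\lambda)\gamma<\kappa$ if $K\ge3$.*

*(ii) If the centers buckle and $V$ is differentiable at $r$, then $\gamma,v>0$, and the event $\{\widehat S_{p^*}=\mathcal R\}$ has the following threshold in $\sigma_1$:*
$$\frac1\gamma\sqrt{\frac{2v\ln p}{n}}.$$

Exact recovery by ℓ₀-k-means requires $s=p^*$, so no tuning achieves it below the threshold in (ii). That threshold has the same order as the one for ranking features by sample variance, which ignores the clusters altogether.

**Theorem 4.** *Let the means be collinear and $K\ge3$.*

*(i) If $K=K_0$, then (S) holds for all large $r$. Whenever (S) holds and $d=1$, ℓ₁-k-means with small $\eta$ recovers $\mathcal R$ exactly w.h.p. as soon as $\liminf n\kappa\sigma_1/(2\ln p)>1$. This level is strictly below the threshold of Theorem 3(i).*

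*(ii) In each of the following cases the centers buckle, while (L) holds and all $\kappa_j$ are positive.*

- *(a) $K=K_0$, $d=1$, the law of $T$ is arbitrary, and $r$ lies in a nonempty open set depending on that law.*
- *(b) $K\ge3K_0$, $d$ and the law of $T$ are arbitrary, and $r$ is large.*
- *(c) $K=K_0\ge5$, $d$ is arbitrary, the labels are equally likely, $K-1$ of the numbers $rT_k$ lie in an interval of length $0.2$, and the remaining one is far enough away.*

In the cases of part (ii), apart from the countably many exceptional $r$ for each law of $T$, exact recovery takes $n\asymp\sigma_1^{-2}\ln p$ samples with ℓ₀-k-means. With ℓ₁-k-means, $n\asymp\sigma_1^{-1}\ln p$ samples suffice, which is the order that BCSS needs with known labels.

## 3. Numerical Evaluation

Take $K=K_0=3$, with equally likely and equally spaced means. Let $f_1$ be the density of the data along their line. The symmetric stationary centers are $(-2b,0,2b)$, where $2b$ is the mean of $f_1$ conditioned on $(b,\infty)$.

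The nonzero eigenvalues of $\Lambda$ are $\lambda'=f_1(b)/(2bP_1)$ and $\lambda=\lambda'/P_2$. The signal lies in the eigenspace of $\lambda'$. The efficiency of ℓ₀-k-means relative to fixed-partition ranking is therefore
$$\frac{(1-\lambda)\gamma}{\kappa}=\frac{1-\lambda}{1-\lambda'}.$$

**Table 1.** Approximate values of these formulas. They presume that the symmetric configuration is the global optimum, and no proof uses them.

| Spacing of the means | 4.24 | 3 | 2 | 1.5 |
|---|---|---|---|---|
| $\lambda$ | 0.06 | 0.25 | 0.62 | 0.91 |
| Efficiency | 0.96 | 0.82 | 0.49 | 0.14 |

The eigenvalue $\lambda$ crosses 1 near spacing 1.4, where the collinear configuration becomes unstable. Experiment 2 of Chang et al. (2018) has spacing about $0.6\sqrt{50}\approx4.24$ or more, and relevant features of comparable strength. Our results do not conflict with that experiment.

## 4. Conclusion and Future Work

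The ℓ∞/ℓ₀ constraint changes the statistic being thresholded, from $|z_j|^2$ to $z_j^\top(I-\Lambda)^{-1}z_j$. For collinear means, the change is harmless with two clusters and costs a constant factor with more. Once the centers buckle, it costs a factor of order $1/\sigma_1$ in sample size. Soft weights avoid the feedback because a barely selected feature has almost no influence on the partition.

We do not claim that ℓ₁-k-means is always better, since with several unequal strong features its population partition can differ from that of k-means. Our results concern global optima, unstandardized data with identity noise covariance, and fixed $p^*$. The critical case $\lambda=1$ remains open, as does screening with $s>p^*$ when the centers buckle.

## Supplementary Materials

Put $\delta_n=\sqrt{(\ln p)/n}$. The positive constants $C$ and $c_0$ may change from line to line. We use Gaussian concentration and the inequalities of Bernstein and Dudley as given in Vershynin (2018).

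### S1. Uniform consistency

Optimizing over the partition for given centers shows that
$$\mathcal O(S)=\max_c\sum_ig_c(x_{iS})-n|\bar x_S|^2.\tag{S.1}$$

We use the following stability property of k-means (Pollard (1982b); Graf and Luschgy (2000, Section 4)). Suppose a sequence of laws converges in the Wasserstein distance $W_2$ to a law with a density. Then the optimal values converge, and the optimal centers approach the compact set of optimal configurations of the limit.

**Lemma 1.** *Fix $m$, and let $s_n\ge m$ satisfy $s_n\ln p=o(n)$. Consider all $(p-d)\times m$ matrices $\Gamma$ with orthonormal columns and at most $s_n$ nonzero rows. Uniformly in $\Gamma$, the empirical law of $(Z_i,y_i,\Gamma^\top x_{i\mathcal D^c})$ converges in $W_2$, in probability, to the law of $(Z,Y)$ augmented by an independent $N(0,I_m)$ vector.*

*Proof.* Removing the weak means changes the distance by $O(\varepsilon_n)$. Fix $\Gamma$ and condition on $(Z_i,y_i)_{i\le n}$. The distance is an $n^{-1/2}$-Lipschitz function of a standard Gaussian matrix. Its conditional mean does not depend on $\Gamma$ and is $o_P(1)$. It exceeds that mean by $\tau$ with probability at most $e^{-n\tau^2/2}$.

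For each row support, take a Frobenius $\tau$-net of the matrices $\Gamma$. Together these nets have $e^{o(n)}$ elements, so a union bound applies. W.h.p. every $n\times s_n$ submatrix of the noise has operator norm at most $2\sqrt n$. Passing from the nets to all $\Gamma$ therefore costs at most $2\tau$. ∎

### S2. Proof of Theorem 1

*Step 1: Localization.* By (S), every configuration that vanishes in a strong coordinate is strictly suboptimal. Lemma 1 and stability give $\mathcal D\subset\widehat S_s$ w.h.p. They also show that, uniformly in $J$, the optimal centers for $\mathcal D\cup J$ are $c_k=(c_k^*+b_k,t_k)$ with $(b,t)=o_P(1)$.

Let $k(y)$ index the cell containing $y$, and put $\ell_k(y)=2\langle c_k^*,y\rangle-|c_k^*|^2$. Define
$$u_k=2\langle b_k,y-c_k^*\rangle+2\langle t_k,x_J\rangle-|b_k|^2-|t_k|^2 .$$
Then
$$g_c(x)=g_{c^*}(y)+u_{k(y)}+\rho_u,\qquad \rho_u=\max_l\{u_l-u_{k(y)}-(\ell_{k(y)}-\ell_l)\}\ge0 .$$
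Each $u_k$ is a linear form in $\tilde x=(1,y,\xi_J,h_Z)$, whose law depends on neither $n$ nor $J$. Let $\|u\|$ be the largest norm of the $K$ coefficient vectors. Near zero, $\|u\|\le C|(b,t)|$.

*Step 2: Fluctuations of $\rho_u$.* Let
$$F_\delta=|\tilde x|\,1\Big\{\min_{k\ne l}|\ell_k-\ell_l|\le2\delta|\tilde x|\Big\}.$$
If $\|u\|,\|u'\|\le\delta$, then $\rho_u\le2\delta F_\delta$ and $|\rho_u-\rho_{u'}|\le2\|u-u'\|F_\delta$.

Fix a bisector $\{\ell_k=\ell_l\}$, and condition on $Z$ and on the noise $\xi^\perp$ orthogonal to its normal. For small $\delta$, the event $|\ell_k-\ell_l|\le2\delta|\tilde x|$ confines the remaining Gaussian coordinate to an interval of length $C\delta(1+|\xi^\perp|)$. On that interval, $|\tilde x|\le C(1+|\xi^\perp|)$. Hence $\mathbb EF_\delta^m\le C^mm!\,\delta$ for all $m\ge1$.

Fix $\tau\in(0,1)$. Apply Bernstein's inequality to $F_\delta$, and to $\rho_u$ on a $\tau\delta$-net. This gives
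$$\sup_{\|u\|\le\delta}\Big|\frac1n\sum_i\rho_u(\tilde x_i)-\mathbb E\rho_u\Big|\le C\tau\delta^2$$
outside an event of probability $C_\tau e^{-c_0\tau^2n\delta}$. Since $n\delta_n/\ln p\to\infty$, we can take a union bound over all $J$ and all small $\delta$ of the form $2^m\delta_n$, $m\ge0$. Uniformly in $J$ and small $u$,
$$\frac1n\sum_i\rho_u(\tilde x_i)=\mathbb E\rho_u+o_P(1)(\|u\|^2+\delta_n^2).\tag{S.2}$$

*Step 3: The mean of $\rho_u$.* Replace the maximum defining $\rho_u$ by the sum of the positive parts of its terms. The two differ only within distance $O(\|u\||\tilde x|)$ of two distinct bisectors, so the mean changes by $o(\|u\|^2)$.

At distance $\tau$ from the face $A_k\cap A_l$, inside $A_k$, we have $\ell_k-\ell_l=2\tau|c_k^*-c_l^*|$. Integrate over $\tau$ on both sides of each face. Dominated convergence, with the envelope of Step 2, gives
$$\mathbb E\rho_u=\sum_{k<l}\int_{A_k\cap A_l}\frac{\mathbb E[(u_k-u_l)^2\mid Y=y]}{4|c_k^*-c_l^*|}\,f(y)\,d\sigma+o(\|u\|^2).$$

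The vector $\xi_J$ is centered and independent of $Y$, so the cross terms between $b$ and $t$ vanish when $\varepsilon_n=0$. Also, $c_k^*$ is the centroid of $A_k$. Writing $t^j=(t_{kj})_{k\le K}$, we obtain
$$\mathbb Eg_c-\mathbb Eg_{c^*}=-Q(b)-\sum_{j\in J}(t^j)^\top(\Pi-L)t^j+\{o(1)+O(\varepsilon_n)\}|(b,t)|^2\tag{S.3}$$
for a quadratic form $Q$. By (S), both $Q$ and $\Pi-L$ are positive definite. In particular, $\lambda<1$.

*Step 4: Maximization.* Put $\tilde z_{jk}=(nP_k)^{-1/2}\sum_i1\{y_i\in A_k\}x_{ij}$. Summing $u_{k(y_i)}$ directly and using Steps 2 and 3, we find for $(b,t)=o_P(1)$ that
$$\begin{aligned}\sum_i\{g_c(x_{i,\mathcal D\cup J})-g_{c^*}(y_i)\}={}&\sum_{j\in J}\big\{2\sqrt n\,\langle\Pi^{1/2}t^j,\tilde z_j\rangle-n(t^j)^\top(\Pi-L)t^j\big\}\\&+O_P(\sqrt n)|b|-nQ(b)+o_P(n)\{|(b,t)|^2+\delta_n^2\}.\end{aligned}$$
Since $\max_{j>d}|\tilde z_j|=O_P(\sqrt n(\delta_n+\varepsilon_n))$, the maximizer is $O_P(\delta_n+\varepsilon_n)$ uniformly in $J$. The maximum is therefore
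$$\sum_{j\in J}\tilde z_j^\top(I-\Lambda)^{-1}\tilde z_j+o_P(\ln p+n\varepsilon_n^2).$$

The unit vector $(\sqrt{P_k})_k$ lies in the kernel of $\Lambda$. The component of $\tilde z_j$ along it is $\sqrt n\,\bar x_j$, and the orthogonal component is $z_j$. Subtracting the grand mean term in (S.1), and comparing with $J=\emptyset$, proves (2.2).

Given $(y_i)$, the vectors $z_j$ of the noise features are i.i.d. centered Gaussian. Their covariance converges to the projection orthogonal to $(\sqrt{P_k})_k$. Their scores thus have upper tail $\exp\{-(1+o(1))(1-\lambda)x/2\}$. Each of the $s$ largest noise scores is consequently $(2+o_P(1))\ln p/(1-\lambda)$.

For $j\in\mathcal W$ we have $z_j=\sqrt n\,\varepsilon_n(\nu_j+o_P(1))+O_P(1)$. Above (2.3), its score exceeds every noise score by more than the error in (2.2). As $s\ge p^*$, a set omitting $j$ contains a noise feature and is improved by a swap. Below (2.3), at least $s$ noise scores exceed that of $j$ by order $\ln p$, so a set containing $j$ is improved by a swap. ∎

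### S3. Proof of Theorem 2

The joint laws of $(q,Z,Y,\zeta)$ form a weakly compact set. By uniform integrability, $\alpha$, $\beta$ and $\operatorname{Var}\mathbb E[h_{Zj}\mid q]$ are continuous on it. Put $U=\max_q|\alpha(q)|$. Every unit projection of $Y$ has density at most 1, so a split at a median gives $U\ge1/16$.

Let $q$ maximize $\Phi$, and put $M=\Phi(q)^{1/2}\ge U$, $w=\alpha(q)/M$ and $\omega=\beta(q)/M$. By Cauchy–Schwarz, $q$ also maximizes $\langle w,\alpha\rangle+\omega\beta$. It is thus an optimal weighted k-means partition. In particular, it is almost surely a nearest-centroid rule, its $K$ cells have positive mass, and its centroids are distinct in the weighted metric. Below, $\circ$ denotes the coordinatewise product.

**Lemma 2.** *There is $c_1=c_1(K,d)>0$ such that every maximizer of $\Phi$ has $\beta=0$ or $\beta\ge c_1\sqrt U$.*

*Proof.* All constants here depend only on $K$ and $d$. Suppose $0<\beta<c_1\sqrt U$, with $c_1$ small. Then $\omega\beta\le c_1^2$ and $\max_jw_j\ge1/(2\sqrt d)$.

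Let $\pi_k$ and $(c_k,t_k)$ be the cell masses and the centroids of $(Y,\zeta)$. For $k\ne l$, put
$$H=\frac{\pi_k\pi_l}{\pi_k+\pi_l},\qquad c_{kl}=c_k-c_l,\qquad t_{kl}=t_k-t_l.$$
Merge cells $k$ and $l$. Then split the heaviest cell at the median of the coordinate $j$ with the largest $w_j$. That cell has mass at least $1/K$, and $Y_j$ has conditional density at most $K$ on it. The split therefore gains at least $w_j/(16K^3)$. Optimality of $q$ gives
$$H\sum_jw_j(c_{kl})_j^2+\omega H|t_{kl}|^2\ge c_0 .$$
We have $H|t_{kl}|^2\le\beta$, so the second term is at most $c_1^2$. We also have $H|c_{kl}|^2\le\sum_j\alpha_j\le\sqrt d\,M$. Cauchy–Schwarz applied to the first term now yields
$$|w\circ c_{kl}|^{-1}\le C\sqrt{HM}.$$

The rule $q$ maximizes $\langle w\circ c_k,Y\rangle+\omega\langle t_k,\zeta\rangle-b_k$ over $k$, for certain constants $b_k$. Let $q^\circ$ maximize the same expression without the $\zeta$ term. Then $q^\circ$ is independent of $\zeta$. Given $\zeta$, the event $\{q=k,\,q^\circ=l\}$ confines $\langle w\circ c_{kl},Y\rangle$ to an interval of length $\omega\langle t_{kl},\zeta\rangle_+$. Hence
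$$\beta=\mathbb E\langle\zeta,t_q-t_{q^\circ}\rangle\le\sum_{k\ne l}\frac{\omega|t_{kl}|^2}{|w\circ c_{kl}|}\le\frac{C\beta}{\sqrt M}\sum_{k\ne l}\sqrt H\,|t_{kl}|^2 .$$
Jensen's inequality gives $\pi_k|t_k|^6\le15$. Therefore
$$\sqrt H\,|t_{kl}|^2=(H|t_{kl}|^2)^{1/4}(H|t_{kl}|^6)^{1/4}\le C\beta^{1/4}.$$
It follows that $\beta\ge c_0M^2$. As $M\ge U\ge1/16$, this is a contradiction for small $c_1$. ∎

*Part (ii).* We always have $\beta\le K$. If $K\ge K_0$, the choice $q=Z$ gives $U\ge\max_{j\in\mathcal D}\operatorname{Var}h_{Zj}$. Lemma 2 forces $\beta=0$ once $U>K^2/c_1^2$.

*Part (i), Step 1: Global behavior.* Let $B(\mathcal C)=\sum_{j>p^*}(a_j(\mathcal C)-\Delta)_+$. For fixed $\mathcal C$, these $a_j$ are independent $\chi^2_{K-1}$ variables, with tails at most $Ce^{-x/(2+\eta)}$. Thus $\mathbb Ee^{B(\mathcal C)/4}\le(1+o(1/p))^p$. A union bound over at most $K^n$ partitions gives $\max_{\mathcal C}B(\mathcal C)\le Cn$ w.h.p.

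Let $N'$ consist of $\mathcal W$ and the noise features with $a_j(\widehat{\mathcal C})>n\delta_n$. Then $|N'|\le C/\delta_n$, so $|N'|\ln p=o(n)$. The other noise features contribute at most $n\delta_nB=o(n^2)$ to $G(\widehat{\mathcal C})^2$.

The centered cluster means on $N'$ span at most $K$ dimensions. Hence $\sum_{j\in N'}a_j(\widehat{\mathcal C})$ is at most the BCSS of $\Gamma^\top x_{i\mathcal D^c}$, for some $\Gamma$ as in Lemma 1 with $m=K$. Transport the labels of $\widehat{\mathcal C}$ through an optimal $W_2$ coupling. Since conditional expectation contracts $L^2$, this produces a variable $q$ with
$$\frac{a_{\mathcal D}(\widehat{\mathcal C})}n=\alpha(q)+o_P(1),\qquad \frac1n\sum_{j\in N'}a_j(\widehat{\mathcal C})\le\beta(q)+o_P(1).$$
So $G(\widehat{\mathcal C})^2\le n^2\{\Phi(q)+o_P(1)\}$.

Under (L), $\max\Phi=U^2$. Applying a population maximizer to the $y_i$ gives $G(\widehat{\mathcal C})\ge n(U-o_P(1))$. By compactness, the law of $q$ approaches the set of maximizers of $\Phi$.

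Let $G_{\mathcal R}(\mathcal C)=|(a_{\mathcal R}(\mathcal C)-\Delta)_+|$, and now put $w=(a_{\mathcal R}(\widehat{\mathcal C})-\Delta)_+/G_{\mathcal R}(\widehat{\mathcal C})$. Let $\hat c_k\in\mathbb R^{p^*}$ be the centroids of $\widehat{\mathcal C}$ on $\mathcal R$. We conclude the following.

1. $\max_{j>d}a_j(\widehat{\mathcal C})=o_P(n)$.
2. W.h.p. $G_{\mathcal R}(\widehat{\mathcal C})\ge c_0n$, all clusters have size at least $c_0n$, and $|w\circ(\hat c_k-\hat c_l)|\ge c_0$ for $k\ne l$.
3. For $j\in\mathcal R$, the BCSS of $(h_{Z_ij})_{i\le n}$ under $\widehat{\mathcal C}$ is at least $n(\kappa_j-o_P(1))$.

*Step 2: Noise features move few samples.* Let $N$ be the set of selected noise features, and put $A=\sum_{j\in N}a_j(\widehat{\mathcal C})$. Let $\mathcal C^\circ$ assign each sample to the nearest $\hat c_k$ in the $w$-weighted metric on $\mathcal R$, with ties going to the smallest index. Suppose this moves $m$ samples.

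We have
$$G_{\mathcal R}(\mathcal C^\circ)-G_{\mathcal R}(\widehat{\mathcal C})\ge w^\top\{a_{\mathcal R}(\mathcal C^\circ)-a_{\mathcal R}(\widehat{\mathcal C})\}.$$
By item 2, the right side is at least $c_0$ times the total distance of the moved samples to the corresponding bisecting hyperplanes.

For a fixed VC class, the relative deviation inequality states that w.h.p. every set $E$ in the class contains at most $2n\mathbb P(E)+C\ln n$ samples (Boucheron, Bousquet and Lugosi (2005, Section 5.1)). Thus at most $C(n\tau+\ln n)$ samples lie within distance $\tau$ of any hyperplane in $\mathbb R^{p^*}$, simultaneously for all $\tau$. So either $m\le C\ln n$, or the total distance is at least $c_0m^2/n$.

On the other hand, optimality of $\widehat{\mathcal C}$ gives
$$G_{\mathcal R}(\mathcal C^\circ)^2-G_{\mathcal R}(\widehat{\mathcal C})^2\le\sum_{j\in N}(a_j(\widehat{\mathcal C})-\Delta)^2.$$
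This sum is at most $A^2$. It is also $o_P(n^2)$, by item 1 and the bound on $B$. Therefore
$$m\le C(A+\ln n)\ \text{ w.h.p.},\qquad m=o_P(n).\tag{S.4}$$

*Step 3: No noise feature is selected.* Let $H_{\mathcal C}$ be the orthogonal projection onto the span of the cluster indicators. Let $\xi^j\in\mathbb R^n$ be the $j$th noise column.

For $\mathcal R'\subset\mathcal R$, consider the partitions obtained by maximizing $K$ affine functions of $x_{i\mathcal R'}$, with all cluster sizes at least $c_0n/2$. For $j\notin\mathcal R'$, let $M_j(\mathcal R')$ be the supremum of $|H_{\mathcal C}\xi^j|$ over these partitions. Their cells form a VC class of bounded dimension, and the family is independent of $\xi^j$. Conditionally on the features in $\mathcal R'$, Dudley's inequality bounds the mean of $M_j(\mathcal R')$ by $C$. As $M_j$ is 1-Lipschitz in $\xi^j$,
$$\max_{j>p^*}M_j(\mathcal R)\le\sqrt{2\ln p}+O_P(1).$$

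Next, $\chi^2$ tails and a union bound show that w.h.p., for all nonempty sample sets $I$ and feature sets $J$,
$$\Big|\sum_{i\in I}\xi_{iJ}\Big|^2\le C|I|\{|I|\ln(en/|I|)+|J|\ln p\}.$$
Apply this to the samples entering and leaving each cluster. For every $J$,
$$\Big(\sum_{j\in J}|H_{\widehat{\mathcal C}}\xi^j|^2\Big)^{1/2}\le(1+o_P(1))\Big(\sum_{j\in J}|H_{\mathcal C^\circ}\xi^j|^2\Big)^{1/2}+C\Big\{\frac mn\Big(m\ln\frac{en}m+|J|\ln p\Big)\Big\}^{1/2}.\tag{S.5}$$

Suppose $N\ne\emptyset$ and take $J=N$. Then $A\ge2(1+\eta)|N|\ln p$, and the left side is at least $\sqrt A$. The first term on the right is at most $(1+o_P(1))\sqrt{A/(1+\eta)}$. By (S.4), either $m\le C\ln n$, or both $m\le CA$ and $m=o_P(n)$. In either case the second term is $o_P(\sqrt A)$. This is a contradiction, so $N=\emptyset$ and $m\le C\ln n$ w.h.p.

*Step 4: Relevant features are selected.* Suppose $j\in\mathcal R$ is not selected. Then $w_j=0$, so $\mathcal C^\circ$ belongs to the family built on $\mathcal R\setminus\{j\}$. Since $M_j(\mathcal R\setminus\{j\})=O_P(1)$, (S.5) gives $|H_{\widehat{\mathcal C}}\xi^j|=o_P(\sqrt{\ln p})$. For weak $j$, item 3 then yields
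$$\sqrt\Delta\ge a_j(\widehat{\mathcal C})^{1/2}\ge\varepsilon_n\sqrt{n(\kappa_j-o_P(1))}-o_P(\sqrt{\ln p}).$$
This is impossible if $\liminf n\varepsilon_n^2\kappa_j/\Delta>1$. For strong $j$, the same argument applies with $\varepsilon_n$ replaced by 1. ∎

### S4. Proof of Theorem 3

We first show that $V$ is strictly increasing. Take an optimal configuration $c$ for $r=0$, rotated so that the numbers $\langle c_k,e\rangle$ are not all equal. Then $t\mapsto\mathbb Eg_c(te+\xi)$ is strictly convex. Jensen's inequality gives $V(r)>V(0)$ for all $r>0$. By convexity, $V$ is strictly increasing, and $\gamma>0$ wherever it is defined.

*Part (i).* Uniqueness and rotation invariance put the centers on the line of the means. Let $c_1<\dots<c_K$ be their positions, and let $(b_{k-1},b_k)$ be the cells. Write $f_1$ for the density of $rT+\xi$, where $\xi\sim N(0,1)$. Put $m_k=\mathbb E[T\mid Y\in A_k]$ and $\nu=\Pi^{1/2}m$. Then $\nu_j=\theta_j\nu$ and $|\nu|^2=\kappa$.

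Gaussian integration gives
$$(Lc)_k=f_1(b_{k-1})-f_1(b_k)=\mathbb E[\xi\,1\{Y\in A_k\}]=P_k(c_k-rm_k).$$
Thus $(I-\Lambda)\Pi^{1/2}c=r\nu$. Since the maximizer is unique, the envelope theorem gives $V'(r)=2\sum_kP_km_kc_k$. Hence
$$\nu^\top(I-\Lambda)^{-1}\nu=\gamma,$$
and the threshold follows from Theorem 1.

We have $(1-\lambda)\gamma\le\kappa$, with equality exactly when $\nu$ is a top eigenvector of $\Lambda$. For $K=2$ this is so, because $\nu$ is orthogonal to the kernel. In general, $\Lambda$ is tridiagonal with negative entries next to the diagonal. Conjugating by $\operatorname{diag}((-1)^k)$ and applying the Perron–Frobenius theorem shows that its top eigenvector alternates strictly in sign. But $m_k$ is strictly increasing, by the monotone likelihood ratio property. For $K\ge3$, therefore, $\nu$ cannot alternate.

*Part (ii), Step 1: An expansion.* Some optimal configuration has a center off the line. After a rotation fixing $e$, its function $g_c$ depends on the last coordinate. Thus $v>0$.

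By Lemma 1 and the strict monotonicity of $V$, we have $\mathcal D\subset\widehat S_{p^*}$ w.h.p. Consider sets $S\supset\mathcal D$ of size $p^*$, with coordinates in increasing order. Write $x_{iS}=T_{Z_i}\vartheta_S+\xi_{iS}$, and put
$$E_S(c)=\sum_i\{g_c(rT_{Z_i}e+\xi_{iS})-V(r)\},\qquad c\in\mathcal M .$$
We claim that, uniformly in $S$,
$$\mathcal O(S)=nV(r)+n\gamma\varepsilon_n^2\sum_{j\in S\cap\mathcal W}\theta_j^2+\max_{c\in\mathcal M}E_S(c)+o_P(n\delta_n+n\varepsilon_n^2).\tag{S.6}$$

On bounded sets, $(c,\vartheta)\mapsto g_c(T\vartheta+\xi)$ is Lipschitz with constant $C(1+|\xi|)$. Its centered sums therefore have sub-Gaussian increments. Fix $\tau>0$. By Dudley's tail bound and a union bound over $S$, w.h.p. these sums change by at most $C\tau n\delta_n$ whenever $(c,\vartheta)$ moves by at most $\tau$. We call this property equicontinuity.

By Lemma 1, the empirical optimum is within $o_P(1)$ of $\mathcal M$, uniformly in $S$. Its population value is at most
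$$V(|\vartheta_S|)=V(r)+\gamma(|\vartheta_S|^2-r^2)+o(\varepsilon_n^2).$$
Equicontinuity gives the upper bound in (S.6).

Conversely, take $c\in\mathcal M$. The convex function $t\mapsto\mathbb Eg_c(tTe+\xi)$ lies below $V$ and touches it at $r$. It is therefore at least $V(r)+V'(r)(t-r)$. Apply to $c$ a rotation through an angle $O(\varepsilon_n)$ that takes $e$ to $\vartheta_S/|\vartheta_S|$. Equicontinuity then gives the lower bound. The grand mean term in (S.1) is uniformly $O_P(\ln p)=o_P(n\delta_n)$, so (S.6) follows.

Dudley's inequality also gives $\max_{c\in\mathcal M}|E_{\mathcal R}(c)|=O_P(\sqrt n)=o_P(n\delta_n)$.

*Step 2: Above the threshold.* Let $S$ contain $k\ge1$ noise features, and fix $c\in\mathcal M$. Let $\bar g_c$ be the expectation of $g_c$ over those $k$ coordinates. The sum of the terms $\bar g_c-V(r)$ depends on $S$ only through $S\cap\mathcal R$, so it is uniformly $O_P(\sqrt n)$.

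The terms $g_c-\bar g_c$ are i.i.d., centered and sub-Gaussian. Permuting the coordinates outside $\mathcal D$ preserves $\mathcal M$, so the Efron–Stein inequality bounds their variance by $kv$. Since $\delta_n\to0$, Chernoff's bound shows that, for large $n$, their sum exceeds $(1+\tau)k\sqrt{2v}\,n\delta_n$ with probability at most $p^{-k(1+\tau)}$.

There are $O(p^k)$ such sets $S$. A finite net of $\mathcal M$ and equicontinuity give, uniformly,
$$\max_{c\in\mathcal M}E_S(c)\le\{k\sqrt{2v}+o_P(1)\}\,n\delta_n .$$
The set $S$ omits $k$ weak features, which costs at least $kn\gamma\sigma_1$ in (S.6). Hence $\widehat S_{p^*}=\mathcal R$ w.h.p. if $\liminf\gamma\sigma_1/(\sqrt{2v}\,\delta_n)>1$.

*Step 3: Below the threshold.* Choose $c\in\mathcal M$ attaining $v$. Let $S_j$ be obtained from $\mathcal R$ by replacing its weakest feature with the noise feature $j$.

Condition on the labels and the relevant features. The sums $\sum_i(g_c-\bar g_c)$ for the sets $S_j$ are then i.i.d. over $j$. Their summands are independent, centered and uniformly sub-Gaussian, because $g_c$ is Lipschitz. The average conditional variance tends to $v$ in probability. The conditional log moment generating function at $t\delta_n$ is thus $(t^2v/2+o_P(1))\ln p$.

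Fix $\tau\in(0,1)$. By the Gärtner–Ellis lower bound, w.h.p. each sum exceeds $(1-\tau)\sqrt{2v}\,n\delta_n$ with conditional probability at least $p^{-(1-\tau)}$. So w.h.p. one of the $p-p^*$ sums does. For that $j$, (S.6) gives
$$\mathcal O(S_j)-\mathcal O(\mathcal R)\ge(1-\tau)\sqrt{2v}\,n\delta_n-n\gamma\sigma_1-o_P(n\delta_n).$$
Below the threshold, this is positive for small $\tau$. ∎

### S5. Proof of Theorem 4

The centroids of a partition of a centered vector span at most $K-1$ dimensions. Since $p^*\ge K$, the k-means value of $(Y,\zeta)$ is therefore $V(r)$.

*Part (i).* Let $K=K_0$. Used as centers, the true means have quantization error at most $d+K$. Every optimal configuration thus has a center within a constant distance $C$ of each mean. For large $r$, it lies, after relabeling, in the product of the $K$ balls of radius $C$ about the means.

On this convex set, all Voronoi faces are at distance of order $r$ from every mean. By the calculation in Step 3 of S2, or by Pollard (1982a), the Hessian of $\mathbb Eg_c$ has two parts. The first is block diagonal, with blocks equal to $-2I$ times the cell masses. The second consists of face integrals of the density against quadratic weights, and it tends to zero uniformly as $r\to\infty$.

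So for large $r$ the Hessian is negative definite on the whole set, and the maximizer is unique. Rotation invariance puts it on the line of the means. As every $\theta_j\ne0$, (S) holds.

Now assume (S) and $d=1$. Then $U=V_1(r)=V(r)$, and $\Phi\le(\alpha+\beta)^2\le U^2$. Equality holds only for the partition into the cells $A_k$. Hence (L) holds and $\kappa_j=\theta_j^2\kappa>0$. Theorems 2(i) and 3(i) give the claim.

*Part (ii).* Splitting a planar standard Gaussian vector into three equal sectors gives between-cluster variance $27/(8\pi)>1$. Splitting it into quadrants gives $4/\pi$. Also, $V_1(r)\le1+r^2$.

(a) The set $\{r>0:V(r)>V_1(r)\}$ is open. It contains all small $r$, because $V(r)\ge27/(8\pi)$, and it is bounded by part (i). Let $r_c$ be its supremum, so that $V(r_c)=V_1(r_c)$.

Since $d=1$, we have $U=V_1(r)$. A maximizer of $\Phi$ satisfies $\alpha+\beta\le V(r)$ and $\beta\le V(0)$. Therefore
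$$V_1(r)^2\le\{V(r)-\beta\}^2+\beta^2\le V(r)^2-2\beta\{V(r)-V(0)\}.$$
Thus $\beta\to0$ as $r\to r_c$, uniformly over maximizers. By Lemma 2, (L) holds in a neighborhood of $r_c$. This neighborhood meets the buckling set in a nonempty open set. There each maximizer partitions $Y$ into $K$ intervals. Since $\mathbb E[T\mid Y]$ is strictly increasing, every $\kappa_j$ is positive.

(b) Splitting each true cluster into three sectors gives $V(r)\ge r^2+27/(8\pi)>V_1(r)$.

(c) Keep the remote cluster as one cell, and split the rest into quadrants in two directions orthogonal to $e$. The variance of $rT$ within the nearby group is at most $0.01$. Hence
$$V(r)\ge r^2-0.01+\frac45\cdot\frac4\pi>r^2+1\ge V_1(r).$$

In (b) and (c), the choice $q=Z$ gives $U\ge r^2/d$, which is large. So (L) holds by Lemma 2. If a maximizer had $\operatorname{Var}\mathbb E[T\mid q]=0$, then every $\alpha_j$ would be at most 1, giving $U\le\sqrt d$. This is false for large $r$, so every $\kappa_j$ is positive. ∎
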